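# A short consistency proof for the data augmentation estimator under explicit regularity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The data augmentation estimator of Luo (2022) selects the number of clusters in a finite mixture by adding a small artificial cluster to the sample. We give a short, self-contained proof of its consistency theorem. One qualitative lemma, which matches the components of two nearby mixtures, replaces all the parameter convergence rates in the original argument. Besides Luo's conditions on the fitting criterion, we make four requirements explicit: those conditions also hold for the augmented sample, the fitted densities are tight, identifiability is stable under limits, and the largest candidate order exceeds the true one. Counterexamples show that the theorem is false if any one of the four is deleted. We verify stable identifiability for square-integrable location families and nonsingular normal families.

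**Keywords and phrases:** Data augmentation, finite mixture, identifiability, order determination.

## 1. Introduction

Model-based clustering describes a random vector in $\mathbb R^p$ by a mixture density

$$f_0=\sum_{k=1}^K\pi_{k,0}\,\psi_{\mu_{k,0}}, \tag{1}$$

where the weights are positive, the $\mu_{k,0}$ are distinct, and $\{\psi_\mu:\mu\in\Theta\}$ is a given family of densities. The order $K$ is usually estimated by penalizing a measure of fit; see, for example, [5]. The data augmentation estimator (DAE) of Luo [6] uses a second signal. After a small artificial cluster is added, a fit with $K$ components should ignore it, whereas a larger fit should spend a component on it. The main result of [6], its Theorem 3, states that DAE is consistent. We know of no other proof of that result.

The argument in [6] obtains rates for the fitted densities, partitions the fitted components among the true ones, and transfers the rates to the parameters in its displays (10), (11), (13) and (14). This transfer is not valid in general. Splitting a normal component into two with means $\pm n^{-1/4}$ changes the density by only $O(n^{-1/2})$, a phenomenon known from Chen [1]. Valid rates require inverse bounds such as those of [1, 3, 4], which rest on higher-order expansions in the parameter.

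In this paper we show that no parameter rate is needed. It suffices to know that a component whose weight dominates the distance between two mixtures must appear in both. Three applications of this fact give everything required about the fitted components.

Theorem 3 of [6] is false if its hypotheses are read literally, so it cannot be proved without some addition. We prove its full conclusion, for every $K\ge1$, every balancing constant $c>1$, and the whole stated range of augmentation sizes. We assume Luo's conditions (C1)–(C3) together with the four conditions (R1)–(R4) summarized in the abstract. Each of the four supplies a step that the original argument takes without justification, and we show that none can be deleted.

Several ingredients are borrowed. Lemma 1 is the standard argument for M-estimators [9, Chapter 5], which also underlies Theorem 1 of [6]. Grouping components along subsequences is a common device in proofs of inverse bounds [3, 4]. Condition (R3) is a limiting form of the linear independence criterion of Yakowitz and Spragins [10], and it plays a role similar to the distinguishability condition of [2]. We verify it by an annihilation argument that goes back to Prony [7]. One counterexample uses an identity for gamma densities exploited by Ho and Nguyen [4].

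Section 2 treats the fitted densities, Section 3 treats their components, and Section 4 completes the proof. Section 5, on which the proof does not depend, examines the regularity conditions. Section 6 is a summary.

## 2. Model fitting

Let $\Theta\subseteq\mathbb R^q$ be closed, possibly equal to $\mathbb R^q$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the usual $L_2$ norm, and assume $\|\psi_\mu\|<\infty$. Let $\mathcal H_L$ be the set of mixtures with at most $L$ components, equipped with the $L_2$ distance. Finite mixtures are assumed identifiable. The distinct parameters that carry positive weight in a mixture are called its *atoms*.

Let $F_0$ be the distribution with density (1), and let $\widehat F_n$ be the empirical distribution of a sample of size $n$ from it. Choose $\mu_A\in\Theta$ different from every $\mu_{k,0}$, and add $m$ observations from $\psi_{\mu_A}$. Denote the empirical distribution of the augmented sample by $\widehat F_n^*$, and put

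$$\pi_A=\frac mn,\qquad f_0^*=\frac{f_0+\pi_A\psi_{\mu_A}}{1+\pi_A}.$$

Throughout, as in [6],

$$\pi_A\to0,\qquad n^{1/2}\pi_A\to\infty. \tag{2}$$

A criterion $\phi(f,F)$ measures the fit of a mixture $f$ to a distribution $F$. As in [6], $\phi(\cdot,F)$ has a unique maximizer over each $\mathcal H_L$. For $F=F_0,\widehat F_n,\widehat F_n^*$, we call this maximizer $\bar f_L,\widehat f_L,\widehat f_L^*$, respectively. Luo's conditions are as follows.

**(C1)** If $F$ has a density $f\in\mathcal H_L$, then $f$ is the unique maximizer of $\phi(\cdot,F)$ over $\mathcal H_L$.

**(C2)** Each $\phi(\cdot,F)$ is continuous on $\mathcal H_L$, and $\phi(\cdot,\widehat F_n)\to\phi(\cdot,F_0)$ in probability, uniformly on each compact subset of $\mathcal H_L$.

**(C3)** Let $L\ge K$, let $f_n\in\mathcal H_L$ tend to $f_0$ in probability, and put $d_n=\|f_n-f_0\|$. Then

$$\phi(f_n,\widehat F_n)=B_n+\int H\,(f_n-f_0)^2\,dx+O_P(n^{-1/2}d_n+n^{-1})+o_P(d_n^2),$$

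where $B_n$ does not depend on the choice of $f_n$, and $H(\cdot)\le-\delta$ for a constant $\delta>0$.

In [6], $B_n$ has a specific form, which we do not need. We state (C3) for random sequences because that is how it is applied there. The first two regularity conditions are these.

**(R1)** Conditions (C2) and (C3) also hold with $\widehat F_n^*$ in place of $\widehat F_n$. Here (C3) is taken for $L>K$, with $f_n-f_0^*$ in place of $f_n-f_0$. The function $H$ may depend on $n$, but $\delta$ may not.

**(R2)** For each $L$ and $\epsilon>0$, some compact subset of $\mathcal H_L$ contains $\widehat f_L$ and $\widehat f_L^*$ with probability at least $1-\epsilon$ for all large $n$.

Condition (R1) is what allows Theorem 2 of [6] to be obtained by repeating the proof of its Theorem 1. Condition (R2) is used in that proof, which treats closed balls of $\mathcal H_L$ as compact and lets their radius grow. It is automatic if $\Theta$ is compact and $\mu\mapsto\psi_\mu$ is continuous in $L_2$.

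By (C1), $\bar f_L=f_0$ for $L\ge K$. Write $\Phi_L=\phi(\widehat f_L,\widehat F_n)$.

**Lemma 1.** *Assume (2), (C1)–(C3), (R1) and (R2).*

*(i) For every $L$, in probability, $\widehat f_L\to\bar f_L$, $\widehat f_L^*\to\bar f_L$ and $\Phi_L\to\phi(\bar f_L,F_0)$.*

*(ii) For $L>K$, $\|\widehat f_L-f_0\|+\|\widehat f_L^*-f_0^*\|=o_P(\pi_A)$.*

*Proof.* Take a compact set $A$ from (R2), enlarged to contain $\bar f_L$. By (C2), $\Delta_n=\sup_A|\phi(\cdot,\widehat F_n)-\phi(\cdot,F_0)|=o_P(1)$. When $\widehat f_L\in A$,

$$\phi(\bar f_L,F_0)-\Delta_n\le\Phi_L\le\phi(\widehat f_L,F_0)+\Delta_n\le\phi(\bar f_L,F_0)+\Delta_n.$$

On a compact set, near-maximizers of a continuous function approach its unique maximizer. As $\epsilon$ is arbitrary, this proves (i) for $\widehat f_L$ and $\Phi_L$.

For $L>K$, apply (C3) to $\widehat f_L$ and to $f_0$, and subtract. The term $B_n$ cancels, and $d_n=\|\widehat f_L-f_0\|$ satisfies

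$$0\le\phi(\widehat f_L,\widehat F_n)-\phi(f_0,\widehat F_n)\le-\{\delta+o_P(1)\}d_n^2+O_P(n^{-1/2}d_n+n^{-1}).$$

Hence $d_n=O_P(n^{-1/2})=o_P(\pi_A)$. By (R1), both arguments apply to the augmented sample. In the second, the comparison point is $f_0^*$, which lies in $\mathcal H_L$ and tends to $f_0$. □

## 3. Matching components and clustering instability

Identifiability says that no $\psi_\mu$ equals an affine combination of other components, that is, a linear combination with coefficients summing to one. We need this property to survive limits.

**(R3)** The map $\mu\mapsto\psi_\mu$ is continuous in $L_2$. No $\psi_\mu$ is the $L_2$ limit of affine combinations of a bounded number of components whose parameters stay bounded away from $\mu$.

**Lemma 2.** *Assume (R3), and let $g_n,h_n\in\mathcal H_M$ for a fixed $M$. Suppose that $g_n$ has an atom $\lambda_n\to\mu$ of weight $w_n$, and that $\|g_n-h_n\|=o(w_n)$. Then $h_n$ has an atom $\nu_n\to\mu$ of weight at least $w_n/(2M)$.*

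*Proof.* Otherwise, along a subsequence, all atoms of $h_n$ in a fixed neighborhood of $\mu$ have weight below $w_n/(2M)$. Label the atoms of both mixtures, with $\lambda_n$ first. Thin the subsequence so that each labeled atom either tends to $\mu$ or stays bounded away from it.

Let $u_n$ and $v_n$ be the total weights, in $g_n$ and $h_n$, of the atoms that tend to $\mu$. Eventually $u_n\ge w_n\ge2v_n$. Continuity and the positivity of the weights give, in $L_2$,

$$g_n-h_n=(u_n-v_n)\psi_\mu-r_n+o(u_n),$$

where $r_n$ combines the remaining components, with coefficients summing to $u_n-v_n$. Since $u_n-v_n\ge u_n/2\ge w_n/2$, division gives $r_n/(u_n-v_n)\to\psi_\mu$. This contradicts (R3). □

Call an atom of $\widehat f_L$ *heavy* if its weight exceeds $\pi_A$. Such an atom exists once $\pi_A<1/L$. Let $\widehat\mu_L^*$ be an atom of $\widehat f_L^*$ nearest to $\mu_A$. Luo's instability measure is

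$$\tau_L=\min\{|\nu-\widehat\mu_L^*|:\nu\text{ is a heavy atom of }\widehat f_L\}.$$

Put $\tau_0=\min_k|\mu_{k,0}-\mu_A|>0$.

**Corollary 1.** *Assume (2), (C1)–(C3) and (R1)–(R3). Then*

*(i) for every $L$, there is a constant $C_L$ with $\tau_L\le C_L+o_P(1)$;*

*(ii) $\tau_K=o_P(1)$;*

*(iii) $\tau_L=\tau_0+o_P(1)$ for $L>K$.*

*Proof.* By the subsequence criterion for convergence in probability, we may assume that the limits in Lemma 1 hold almost surely, and fix an outcome. Lemma 2 with $g_n=\bar f_L$ gives:

$$\text{each atom of }\bar f_L\text{ is a limit of heavy atoms of }\widehat f_L\text{, and of atoms of }\widehat f_L^*. \tag{3}$$

(i) Fix an atom $\nu$ of $\bar f_L$. By (3), $|\widehat\mu_L^*-\mu_A|\le|\nu-\mu_A|+o(1)$, and so $\tau_L\le2|\nu-\mu_A|+o(1)$.

(ii) By (3), $\widehat f_K^*$ has an atom near each of the $K$ true atoms, which leaves room for no others. Thus $\widehat\mu_K^*$ is within $o(1)$ of a true atom, and hence of a heavy atom of $\widehat f_K$.

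(iii) Lemma 2 with $(g_n,h_n)=(f_0^*,\widehat f_L^*)$ and $w_n=\pi_A/(1+\pi_A)$ gives $\widehat\mu_L^*\to\mu_A$. Together with (3), this yields $\limsup\tau_L\le\tau_0$. The heavy atoms that attain $\tau_L$ are therefore bounded. Lemma 2 with $(g_n,h_n)=(\widehat f_L,f_0)$ shows that each of their limit points is a true atom. Hence $\liminf\tau_L\ge\tau_0$. □

The two applications of Lemma 2 in (iii) replace the four estimates of [6] mentioned in Section 1, and they conclude less than those estimates assert.

For a continuous identifiable family, (R3) is the weakest condition under which Lemma 2 holds. Indeed, suppose that affine combinations $\sum_j a_{jn}\psi_{\nu_{jn}}\to\psi_\mu$ violate (R3), and put $s_n=\sum_j a_{jn}^+$. Then the mixtures $(\psi_\mu+\sum_j a_{jn}^-\psi_{\nu_{jn}})/s_n$ and $\sum_j a_{jn}^+\psi_{\nu_{jn}}/s_n$ violate the lemma with $w_n=1/s_n$.

## 4. Consistency of the data augmentation estimator

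Fix a largest candidate order $K_M$. DAE minimizes, over $L=1,\dots,K_M$,

$$\eta(L)=\frac{c\,\tau_L}{\max_{l\le K_M}\tau_l}+\frac{\Phi_{K_M}-\Phi_L}{\Phi_{K_M}-\Phi_1}, \tag{4}$$

where we set $0/0=0$. The second term lies in $[0,1]$ because the classes $\mathcal H_L$ are nested. The last condition keeps the first denominator away from zero.

**(R4)** $K_M>K$.

The discussion in [6] also allows $K_M=K$, but Section 5.2 shows that consistency can fail in that case.

**Theorem 1** (Theorem 3 of [6], with its regularity conditions made explicit). *Assume (2), (C1)–(C3) and (R1)–(R4), and let $c>1$. Then*

$$P\Big\{\min_{L\le K_M,\ L\ne K}\eta(L)>\eta(K)\Big\}\to1.$$

*Proof.* By Corollary 1 and (R4), there is a constant $C>0$ such that

$$\tau_0+o_P(1)\le\max_{l\le K_M}\tau_l\le C+o_P(1).$$

The first term of (4) is therefore $o_P(1)$ at $L=K$, and at least $c\tau_0/C+o_P(1)$ for $L>K$.

Suppose $K>1$. By Lemma 1(i), the second term of (4) converges in probability to

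$$\frac{\phi(f_0,F_0)-\phi(\bar f_L,F_0)}{\phi(f_0,F_0)-\phi(\bar f_1,F_0)}.$$

By (C1), this limit is positive for $L<K$ and zero for $L=K$. Thus $\eta(K)=o_P(1)$, while every other $\eta(L)$ is bounded away from zero in probability.

Suppose $K=1$. Then $\max_l\tau_l\to\tau_0$ in probability. Hence $\eta(1)\le1+o_P(1)$ and $\eta(L)\ge c+o_P(1)$ for $L>1$, and the result follows from $c>1$. □

## 5. The regularity conditions

### 5.1. Families that satisfy (R3)

**Proposition 1.** *Condition (R3) holds for*

*(i) every location family $\psi_\mu=\psi(\cdot-\mu)$ with a square-integrable density $\psi$;*

*(ii) the multivariate normal family, with mean and covariance ranging over any closed set on which the covariance is positive definite.*

*Proof.* Continuity in $L_2$ is standard. Suppose that $\sum_{j=1}^J a_{jn}\psi_{\nu_{jn}}\to\psi_\mu$, with all $\nu_{jn}$ bounded away from $\mu$. In case (i), take Fourier transforms and divide by the transform of $\psi_\mu$, on a ball $U$ about the origin where it is bounded away from zero. In case (ii), divide by $\psi_\mu$ on any ball $U$. In both cases we obtain

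$$y_n=\sum_{j=1}^J b_{jn}e^{Q_{jn}}\to1\quad\text{in }L_2(U).$$

Here the $Q_{jn}$ are complex polynomials of degree at most two without constant term. Their coefficient norms $|Q_{jn}|$ are bounded away from zero, because the coefficients determine $\nu_{jn}$ continuously and vanish at $\nu_{jn}=\mu$.

Along a subsequence, $1/|Q_{jn}|\to s_j<\infty$ and $Q_{jn}/|Q_{jn}|\to Q_j\ne0$. Choose a directional derivative $\partial$ with $\partial Q_j\not\equiv0$ for all $j$; this excludes only finitely many proper subspaces of directions. Define

$$D_{jn}y=\frac{\partial y-(\partial Q_{jn})y}{|Q_{jn}|},\qquad D_n=D_{Jn}^{2^{J-1}}\cdots D_{2n}^2D_{1n}.$$

Applied to $Pe^{Q_{in}}$ with $P$ a polynomial, $D_{jn}$ raises the degree of $P$ by at most one, and lowers it if $i=j$. The factor $D_{jn}^{2^{j-1}}$ acts after $2^{j-1}-1$ operators, so it annihilates the $j$th term. Hence $D_ny_n=0$.

The coefficients of $D_n$ converge. Passing to the limit in distributions on $U$ gives $D1=0$, where $D$ is a product of the operators $y\mapsto s_j\partial y-(\partial Q_j)y$. But each of these maps a nonzero polynomial $P$ to a nonzero polynomial, since $\deg(P\,\partial Q_j)>\deg\partial P$. This is a contradiction. □

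### 5.2. Counterexamples

**Proposition 2.** *For each of (R1)–(R4), there are a model and a criterion that satisfy all the other hypotheses of Theorem 1 but not its conclusion. The example for (R3) has a continuous identifiable family, and the example for (R4) has $K_M=K$.*

*Proof.* Take independent observations and $m=\lceil n^{5/8}\rceil$. Then $t_n=\pi_A/(1+\pi_A)$ satisfies $t_n^2=o(n^{-1/2})$. Let $T(F)$ be the density of $F$ when that density is a finite mixture. For other $F$, it is a finite mixture specified below. Put

$$\phi(f,F)=-\|f-T(F)\|^2.$$

The maximizers are nearest points to $T(F)$. They exist in our examples by compactness or orthonormality. If some $F$ has ties, choose nearest points $g_l\in\mathcal H_l$, keeping $g_l=g_{l-1}$ whenever possible, and subtract $\min_l\|f-g_l\|^2$ from $\phi(f,F)$. This makes $g_L$ the unique maximizer over $\mathcal H_L$. No such correction will be needed for $F_0$ or, for large $n$, for the two samples.

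Condition (C1) holds. Expanding the square shows that (C2) and (C3) hold, with $B_n=0$ and $H=-1$, if $\|T(\widehat F_n)-f_0\|=O_P(n^{-1/2})$. Likewise, (R1) holds if $\|T(\widehat F_n^*)-f_0^*\|=O_P(n^{-1/2})$.

Except in the example for (R3), let $\psi_\mu$ be the uniform density on $[\mu,\mu+1]$, and set

$$f_0=\tfrac23\psi_0+\tfrac13\psi_3,\qquad\mu_A=6,\qquad t=F([6,7]).$$

Then $t=0$ for $\widehat F_n$ and $t=t_n$ for $\widehat F_n^*$. Proposition 1 gives (R3).

*Without (R1).* Take $\Theta=[0,6]$, $K_M=3$ and $T(F)=f_0$. Both fits equal $f_0$ for $L=2,3$, so $\eta(2)=\eta(3)$.

*Without (R2).* Take $\Theta=\mathbb Z$, $K_M=3$ and $T(F)=(1-t)f_0+t\psi_6$. When $F$ is supported on exactly $N$ points, replace the criterion by

$$\max\{-\|f-T(F)\|^2,\ 1-4\|f-\psi_N\|\}.$$

Its unique maximizer is $\psi_N$, so $\eta$ is constant in $L$. Since $\psi_N\to0$ weakly, $\|f-\psi_N\|\ge1-o(1)$ uniformly on compact sets and along sequences tending to $f_0$. There the second entry is eventually below $-2$, while the first is at least $-2$. Thus (C2), (C3) and (R1) are unaffected.

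*Without (R3).* Let $\psi_{(a,b)}$ be the gamma density with shape $a\in[1,2]$ and scale $b\in[1/2,2]$. Finite gamma mixtures are identifiable [8]. Take $f_0=\psi_{(1,1)}$, $\mu_A=(2,1)$ and $K_M=2$. The identity

$$\partial_b\psi_{(1,b)}\big|_{b=1}=\psi_{(2,1)}-\psi_{(1,1)}$$

gives $\|\psi_{(1,1+t_n)}-f_0^*\|=O(t_n^2)$. Let $T(F)=\psi_{(1,b)}$, where $b$ is the mean of $F$ if this exists and lies in $[1/2,2]$, and $b=1$ otherwise. The two sample means are $1+O_P(n^{-1/2})$ and $1+t_n+O_P(n^{-1/2})$, so (C2), (C3) and (R1) hold. Neither fit depends on $L$, and hence $\eta(1)=\eta(2)$.

*Without (R4).* Take $\Theta=[0,6]$, $K_M=2$ and

$$T(F)=(1-t)\big(\tfrac23\psi_0+\tfrac13\psi_{3+t^4}\big)+t\psi_6.$$

Then $T(\widehat F_n)=f_0$ and $\|T(\widehat F_n^*)-f_0^*\|=O(t_n^2)$. For large $n$, both one-component fits are $\psi_0$, so $\tau_1=0$.

The fit $\widehat f_2^*$ tends to $f_0$. By Lemma 2, it has the form $w\psi_a+(1-w)\psi_{a'}$ with $a\to0$ and $a'\to3$. Its squared norm is $w^2+(1-w)^2$, and its inner product with $T(\widehat F_n^*)$ is

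$$(1-t_n)\big\{\tfrac23w(1-a)+\tfrac13(1-w)(1-|a'-3-t_n^4|)\big\}.$$

Therefore $a=0$ and $a'=3+t_n^4$, and $w$ is unique by strict convexity. Thus $\tau_2=t_n^4>0$, which gives $\eta(1)=1<c=\eta(2)$. □

With $K_M=3$, the last example satisfies every hypothesis of Theorem 1, so these hypotheses are compatible.

## 6. Summary

Under (C1)–(C3) and (R1)–(R4), the consistency of DAE follows from a standard bound on the fitted densities and one matching lemma. The proof uses no derivatives in the component parameters, no parameter rates, and no assumption that the true atom nearest to $\mu_A$ is unique. Each $L$ is treated separately before Section 4, so $m$ may depend on $L$, as recommended in [6], provided that (2), (R1) and (R2) hold for each choice.

As in [6], the conditions on the criterion are hypotheses, and we have not verified them for the log-likelihood. We also do not claim the parameter rates in Corollary 1 of [6], which the consistency theorem does not require.
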